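# Sinking threshold and continuity in the speed for optimal Michell hulls without a bounding box

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thin ship is described by a nonnegative function with prescribed integral, whose support has prescribed area and is not confined to a box. Its total resistance is the sum of the Dirichlet energy and of Michell's integral. We prove that an optimal hull exists if and only if the viscous drag coefficient is at least a critical value, which is a continuous function of the Froude number. Below this value, all minimizing sequences sink. Optimal hulls have compact support. Up to subsequences and horizontal translations, they depend continuously on both parameters, and so do their supports for the Hausdorff distance. As the Froude number tends to infinity, we find an exact equivalent of the critical drag and all the limits of optimal domains, which are circular segments. For small Froude numbers the critical drag is zero, and the optimal domain tends to a half disc uniformly in the drag coefficient.

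## 1. Introduction

This paper deals with thin ships of least resistance in steady motion on deep, calm water. The wave resistance is given by Michell's integral [15] and, after linearization, the viscous resistance is given by the Dirichlet energy of the hull function. When the support of this function is prescribed, the minimization is a convex problem, which goes back to Krein and Sizov [11, 16] (see also [8]).

Dambrine and Pierre [6] let the support vary, with a prescribed area, inside a fixed bounded box, and they proved existence and regularity results. In [7] they reduced the parameters to two: the drag coefficient $c$ and $\alpha=Fr^{-2}$, where $Fr$ is the area Froude number. Their main result is that, *in a fixed box*, optimal hulls depend continuously on $\alpha$ in $H^1$, up to subsequences [7, Theorem 4.3]. They also showed that these hulls approach minimizers of the Dirichlet energy when $\alpha\to0$ and $\alpha/c\to0$ [7, Theorem 4.5]. The limit $\alpha\to\infty$ was left open [7, Remark 4.7].

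The box is only there to provide compactness. The design problem of [7] is posed, and computed, in the whole plane. The simulations suggest that it has a solution for some parameters, while for others the hull sinks to infinite depth. To our knowledge, neither behaviour has been proved for any value of the parameters. The nonexistence result [7, Theorem 3.5] concerns hulls which are required to vanish on the free surface.

Our aim is to treat the problem in the whole plane. Section 2 contains the setting, and Section 3 collects results on the Dirichlet energy.

In Section 4 we prove the main result, Theorem 4.5. There is a continuous function $c_*\ge0$ such that an optimal hull exists exactly when $c\ge c_*(\alpha)$. On this whole set of parameters, the continuity theorem holds without a box, up to subsequences and horizontal translations, and the supports converge as well. The argument follows the concentration-compactness scheme of Lions [12]. The strict inequality which prevents splitting comes from wave interference.

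Section 5 is devoted to large speeds. We show that
$$c_*(\alpha)\sim\frac4\pi\Big(\frac{11}{24}-\frac{64}{45\pi}\Big)^{1/2}\alpha^2\sqrt{\log(1/\alpha)}\qquad(\alpha\to0),$$
so that sinking does occur. As $\alpha\to0$, optimal hulls tend to the hull built on a half disc if and only if $\alpha^2\log(1/\alpha)/c\to0$. The other limit domains are explicit circular segments, ending with a disc tangent to the free surface.

In Section 6 we consider small speeds. We construct waveless hulls whose support has finite area. It follows that $c_*(\alpha)=0$ for large $\alpha$, and that the optimal domain differs from a half disc by a set of measure $O(Fr^2)$, whatever the drag coefficient. We also answer the question of [7, Remark 4.7] in a box.

Uniqueness of the optimal hull is not proved here, and we do not study the local minimizers with a bulbous bow computed in [7].

## 2. Setting of the problem

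**2.1. Notation.** We write $(x,z)$ for the points of $\mathbb R^2$ and $\mathbb H=\{z>0\}$. Hulls are extended by reflection, so that $|z|$ is the depth. "Symmetric" refers to the reflection in the axis $\{z=0\}$, and translations of hulls are always horizontal. We set $\Omega_u=\{u\ne0\}$, $J_0(u)=\int|\nabla u|^2$, and
$$X=\{u\in H^1(\mathbb R^2): u\text{ is even in }z,\ |\Omega_u|<\infty\},\qquad X^+=\{u\in X:u\ge0\},$$
$$\mathcal C=\Big\{u\in X^+:\int u=1,\ |\Omega_u|\le1\Big\}.$$
For $u\in X^+$ we let $L(u)=\int u(x,0)\,dx=-\int_{\mathbb H}u_z$. Supports are essential supports. Sobolev's inequality gives
$$\|u\|_2\le\|\nabla u\|_1\le|\Omega_u|^{1/2}\|\nabla u\|_2.\tag{2.1}$$
If $u_n\to u$ in $L^2$ and $|\Omega_{u_n}|\le|\Omega_u|<\infty$, then $|\Omega_{u_n}\triangle\Omega_u|\to0$ by Fatou's lemma.

For $s\in[0,1]$ we define
$$U_s(x,z)=A_s\big(R_s^2-x^2-(|z|-sR_s)^2\big)_+,\qquad R_s^{-2}=\pi+2\arcsin s+2s\sqrt{1-s^2},$$
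where $A_s$ is fixed by $\int U_s=1$. Then $U_s\in\mathcal C$, $|\Omega_{U_s}|=1$, $A_0=2\pi$ and $A_1=4\pi$. The Saint-Venant inequality (see [7, Theorems 3.1 and 3.5]) states that, for $u\in\mathcal C$,
$$J_0(u)\ge8\pi,\qquad\text{and}\qquad J_0(u)\ge16\pi\ \text{ if }L(u)=0.\tag{2.2}$$
Up to translation, equality holds in the first case only for $U_0$, and in the second case only for the functions $A_1(R_1^2-x^2-(|z|-h)^2)_+$ with $h\ge R_1$.

**2.2. The design problem.** For $\alpha,c>0$, the normalized total resistance of [7] is $J=J^{\alpha,c}=J_0+J_{wave}$, where
$$J_{wave}(u)=\frac{4\alpha^4}{\pi c}\int_1^\infty\Big|\int_{\mathbb R^2}u\,e^{-i\lambda\alpha x-\lambda^2\alpha|z|}\Big|^2\frac{\lambda^4\,d\lambda}{\sqrt{\lambda^2-1}}.$$
We treat $c$ as an independent parameter, which covers every drag law $c=C_F(\alpha)$. The problem is
$$(\mathcal P_{\alpha,c})\qquad\text{find }u\in\mathcal C\text{ such that }J(u)=m(\alpha,c):=\inf_{\mathcal C}J.$$
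It is known that $8\pi\le m\le16\pi$ [7, (3.5)].

If $v\in X^+$, $V=\int v>0$ and $a\ge|\Omega_v|$, the *normalization* $\tilde v=(a/V)v(\sqrt a\,\cdot)$ belongs to $\mathcal C$, and
$$J_0(\tilde v)=\frac{a^2}{V^2}J_0(v),\qquad J^{\alpha\sqrt a,c}(\tilde v)=\frac{a^2}{V^2}J^{\alpha,c}(v),\qquad L(\tilde v)=\frac{\sqrt a}{V}L(v).\tag{2.3}$$
Unless another value is specified, we take $a=|\Omega_v|$.

**2.3. Estimates on Michell's functional.** For $u\in X$ and $\kappa>0$, let
$$M_u(\xi,\kappa)=\kappa\int_{\mathbb H}u\,e^{-i\xi x-\kappa z}=-\int_{\mathbb H}u_z\,e^{-i\xi x}(1-e^{-\kappa z}).\tag{2.4}$$
When the second argument is omitted, and in all integrals with respect to $\xi$, we take $\kappa=\xi^2/\alpha$. Then
$$J_{wave}=\gamma Q_\alpha,\qquad\gamma=\frac{8\alpha^2}{\pi c},\qquad Q_\alpha(u)=\int|M_u|^2d\nu_\alpha,\qquad d\nu_\alpha=\frac{\mathbf 1_{|\xi|>\alpha}\,d\xi}{\sqrt{\xi^2-\alpha^2}}.$$
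The associated real bilinear form is $Q_\alpha(u,w)=\int M_u\overline{M_w}\,d\nu_\alpha$.

**Lemma 2.1.** *In (i)–(iii), the estimates are uniform for $\alpha$ in a compact subset of $(0,\infty)$ and for $u\in X$ with $|\Omega_u|$ bounded.*

(i) *$Q_\alpha(u)\le C\|u\|_2\|\nabla u\|_2\le CJ_0(u)$.*

(ii) *$|Q_{\alpha'}(u)-Q_\alpha(u)|\le o(1)J_0(u)$ as $\alpha'\to\alpha$.*

(iii) *There is an even function $K_u\in C_0(\mathbb R^2)+L^2(\mathbb R^2)$, linear in $u$, such that $Q_\alpha(u,w)=\int K_uw$ for all $w\in X$. One has $\int_AK_u^2\le o(1)J_0(u)$ as $|A|\to0$. On $\{|z|\ge\delta\}$, $\delta>0$, the function $K_u$ and each of its derivatives are $O_\delta(\|\nabla u\|_2)$ and depend continuously on $\alpha$.*

(iv) *If $u\in X^+\setminus\{0\}$ has compact support, then $\xi\mapsto M_u(\xi)$ is entire and not identically zero. In particular $Q_\alpha(u)>0$.*

*Proof.* Let $N(\xi)=\sup_\kappa|M_u(\xi,\kappa)|$ and let $\hat u$ be the Fourier transform in $x$. By (2.4), $N\le\|u_z\|_1$ and $N^2\le\sup_z|\hat u|^2\le\int|\hat u||\hat u_z|\,dz$. Hence
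$$N\le C\|\nabla u\|_2,\qquad\int N^2d\xi\le2\pi\|u\|_2\|\nabla u\|_2,\qquad\int|\xi|N^2d\xi\le\pi J_0(u).\tag{2.5}$$
For (i), we use $|M_u|\le\kappa\|u\|_1$ when $|\xi|\le\alpha+1$, and the second bound elsewhere.

For (ii), the range $|\xi|>T$ contributes at most $CT^{-2}J_0(u)$ for large $T$. On $(-T,T)$ the density of $\nu_{\alpha'}$ tends to that of $\nu_\alpha$ in $L^1$, and $|M_u|+|\kappa\partial_\kappa M_u|\le2\|u_z\|_1$.

For (iii), we set $K_u=\frac12\int\kappa M_u(\xi)e^{i\xi x-\kappa|z|}d\nu_\alpha$ and split the integral at $|\xi|=T\ge2\alpha$. The low frequencies give a function bounded by $C_T\|\nabla u\|_2$. It vanishes at infinity, by the Riemann–Lebesgue lemma and the exponential decay in $z$. By Plancherel's theorem, the squared $L^2$ norm of the other part is
$$\frac\pi2\int_{|\xi|>T}\frac{\kappa|M_u|^2}{\xi^2-\alpha^2}\,d\xi\le\frac CTJ_0(u).$$
Thus $\int_AK_u^2\le(C_T|A|+C/T)J_0(u)$. The formula for $Q_\alpha(u,w)$ follows from Fubini's theorem on $|\xi|\le T$, letting $T\to\infty$. For $|z|\ge\delta$ we differentiate under the integral.

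Finally, (iv) holds because $M_u(\xi)\sim\frac{\xi^2}{2\alpha}\int u$ as $\xi\to0$. □

The positivity in (iv) is due to Krein [11].

## 3. Results on the Dirichlet energy

**3.1. Removing small tails.** The next two lemmas are variants of known truncation arguments for the torsion energy [1, Section 5], [4, 5]. Let $F$ be a nonempty closed symmetric set and let $d=\operatorname{dist}(\cdot,F)$. For $0\le s<t$ we set
$$a_u(s)=|\Omega_u\cap\{d>s\}|,\qquad b_u(s)=\int_{d>s}u^2,\qquad\theta_{s,t}=\frac\pi2\min\Big(1,\frac{(d-s)_+}{t-s}\Big).$$
We shall use the identity
$$J_0(u\cos\theta)+J_0(u\sin\theta)=J_0(u)+\int u^2|\nabla\theta|^2.\tag{3.1}$$

**Lemma 3.1.** *For all $N,r>0$ there is $\eta>0$ with the following property. If $u\in X^+$, $\|u\|_{H^1}\le N$, $|\Omega_u\setminus F|\le\eta$ and*
$$a_u(t)+J_0(u\sin\theta_{s,t})\le\frac{N\,b_u(s)}{(t-s)^2}+\frac{a_u(s)}8\qquad(0\le s<t\le r),\tag{3.2}$$
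*then $\operatorname{supp}u\subset\{d\le r\}$.*

*Proof.* This is a De Giorgi iteration. Let $s_k=r(1-2^{-k})$ and let $y_k$ be the right-hand side of (3.2) for $(s,t)=(s_k,s_{k+1})$. Then $a_u(s_{k+1})\le y_k$ and, by (2.1), $b_u(s_{k+1})\le a_u(s_k)y_k\le8y_k^2$. Therefore
$$y_{k+1}\le\big(\tfrac18+128Nr^{-2}4^ky_k\big)y_k.$$
Since $b_u(0)\le\eta^{1/2}\|u\|_4^2$, we have $128Nr^{-2}y_0\le1/8$ for small $\eta$. By induction $y_k\le4^{-k}y_0$, so $a_u(r)=0$. □

**Lemma 3.2.** *For every $r>0$ there is $\eta>0$ with the following property. If $u\in\mathcal C$, $J_0(u)\le16\pi$ and $|\Omega_u\setminus F|\le\eta$, there is $v\in X^+\setminus\{0\}$ such that $v\le u$, $v=u$ on $F$, $\operatorname{supp}v\subset\{d\le r\}$ and $J_0(\tilde v)\le J_0(u)$.*

*Proof.* For small $\eta$ we have $\int_Fu>0$. Let $j=J_0(u)$, $v=u\cos\theta_{s,t}$ and $w=u\sin\theta_{s,t}$. Assume that $J_0(\tilde v)>j$ for all $0\le s<t\le r$. Since $|\Omega_v|\le1-a_u(t)$ and $\int v\ge1-\int w\ge0$, we get
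$$J_0(v)>j\Big(\frac{1-\int w}{1-a_u(t)}\Big)^2\ge j\Big(1+2a_u(t)-4\int w\Big).$$
We use (3.1), the bound $\int w\le a_u(s)J_0(w)^{1/2}$ and Young's inequality. This gives
$$J_0(w)+4j\,a_u(t)\le\frac{\pi^2b_u(s)}{2(t-s)^2}+16j^2\eta\,a_u(s).$$
For small $\eta$, Lemma 3.1 shows that $u$ itself has the required properties. □

**3.2. Concentration near the free surface.**

**Lemma 3.3.** *Let $u_n\in X^+$, with $u_n\rightharpoonup u$ in $H^1$ and $\limsup|\Omega_{u_n}|\le b<\infty$. Then $u\in X^+$, and there is a sequence $w_n\in X^+$, bounded in $H^1$, such that $w_n\le u_n$, $u_n-u-w_n\to0$ in $L^1\cap L^2$, and*
$$\limsup|\Omega_{w_n}|\le b-|\Omega_u|,\qquad J_0(u_n)\ge J_0(u)+J_0(w_n)-o(1).$$
*For fixed $\alpha$, one also has $Q_\alpha(u_n)=Q_\alpha(u)+Q_\alpha(w_n)+o(1)$.*

*Proof.* Let $\rho_n\to\infty$ so slowly that $\|u_n-u\|_{L^2(B_{2\rho_n})}\to0$. We take $F=\{0\}$, $\theta_n=\theta_{\rho_n,2\rho_n}$ and $w_n=u_n\sin\theta_n$. Fatou's lemma gives $\liminf|\Omega_{u_n}\cap B_{\rho_n}|\ge|\Omega_u|$, whence the bound on the areas. Both $u_n-w_n$ and $u_n\cos\theta_n$ tend to $u$ in $L^2$, hence in $L^1$. The inequality for $J_0$ follows from (3.1) and lower semicontinuity. By Lemma 2.1, $Q_\alpha(u_n-u-w_n)\to0$, and $\int K_uw_n\to0$ because $w_n=0$ on $B_{\rho_n}$. □

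We recall an argument of Lions [12]. Tile the strip $\{|z|<h\}$ by squares $S$ centred on the axis, and add up the inequalities $\int_Sv^4\le C\|v\|_{L^2(S)}^2\|v\|_{H^1(S)}^2$. For a sequence $v_n\in\mathcal C$ which is bounded in $H^1$, this shows that
$$\sup_S\int_Sv_n^2\to0\quad\Longrightarrow\quad\int_{|z|<h}(v_n+v_n^2)\to0.\tag{3.3}$$

**Lemma 3.4.** *Let $u_n\in\mathcal C$ satisfy $J_0(u_n)<16\pi$ for all $n$. Up to a subsequence and to translations, $u_n\rightharpoonup u$ with $|\Omega_u|\ge1/2$.*

*Proof. Step 1.* We claim that there is $\delta>0$ such that each $v\in\mathcal C$ with $J_0(v)<16\pi$ satisfies $\int_Sv^2\ge\delta$ for some square $S$ of side $6$ centred on the axis.

Otherwise, (3.3) applies with $h=3$ to a sequence $v_n$ of such functions. The functions $v_n'=v_n\min(1,(|z|-2)_+)$ then satisfy $\int v_n'\to1$ and $\limsup J_0(v_n')\le16\pi$. By (2.2) and (2.3), $|\Omega_{v_n'}|\to1$, so $|\Omega_{v_n}\cap\{|z|<2\}|\to0$. We apply Lemma 3.2 with $F=\{|z|\ge2\}$ and $r=1$. With (2.2), it gives $J_0(v_n)\ge16\pi$ for large $n$, a contradiction.

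*Step 2.* Let $G(v)=J_0(v)-32\pi\int v$. For $v\in X^+\setminus\{0\}$, (2.3) yields
$$G(v)\ge-(16\pi)^2|\Omega_v|^2/J_0(\tilde v)\ge-32\pi|\Omega_v|^2.\tag{3.4}$$
We pass to subsequences freely, and we always translate $u_n$ and $w_n$ together. Say that a bounded sequence $w_n\in X^+$ is *of type* $b\in(0,1]$ if
$$w_n\le u_n,\qquad\limsup|\Omega_{w_n}|\le b,\qquad\limsup G(w_n)\le-16\pi b.$$
By (3.4), this forces $b\ge1/2$ and $\liminf|\Omega_{w_n}|\ge1/2$. It also gives $\liminf\int w_n\ge1/4$.

The sequence $(u_n)$ is of type $1$. For this sequence, and by (3.4) for every sequence of type $b<1$, we have $J_0(\tilde w_n)<16\pi$ for large $n$. By Step 1 and (2.1), after translations $w_n\rightharpoonup w$ with $a:=|\Omega_w|\ge\delta/(64\pi)$.

If $a\ge1/2$ we are done, because the weak limit of $u_n$ is at least $w$. Otherwise $G(w)\ge-16\pi a$ by (3.4), and Lemma 3.3 provides a sequence of type $b-a$. Types are at least $1/2$, so this second case occurs only finitely many times. □

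**3.3. A problem with a waterline term.** For $\beta\in[0,\infty]$ we set $F_\beta=J_0+\beta L^2$, with $\infty\cdot0=0$, and $\mu(\beta)=\inf_{\mathcal C}F_\beta\in[8\pi,16\pi]$. Let $s(\beta)\in[0,1]$ be the unique solution of
$$\beta=\frac{3s\,(\pi+2\arcsin s+2s\sqrt{1-s^2})}{(1-s^2)^{3/2}}.\tag{3.5}$$
We put $k_s=8sA_sR_s$, so that $k_1=16\sqrt{2\pi}$.

The functions $U_s$ also appear in the overdetermined problem of [10]. The next proof is close to the capillary symmetrization of [14], but the contact angle varies here from one level set to another.

**Proposition 3.5.** *For all $s\in[0,1]$ and $u\in\mathcal C$,*
$$J_0(u)+k_sL(u)\ge J_0(U_s)+k_sL(U_s).\tag{3.6}$$
*For $\beta<\infty$, the minimizers of $F_\beta$ in $\mathcal C$ are the translates of $U_{s(\beta)}$. For $0<\beta<\infty$,*
$$\mu(\beta)\le16\pi-k_{s(\beta)}^2/(4\beta).\tag{3.7}$$

*Proof.* We use Wulff's theorem [9]. If $D$ is a bounded open convex set with support function $\sigma_D$, and $E$ has finite area and finite perimeter, then $\int_{\partial^*E}\sigma_D(\nu)\ge2(|D||E|)^{1/2}$. When $|E|=|D|$, equality holds only if $E$ is a translate of $D$ in $\mathbb R^2$.

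We write $A=A_s$, $R=R_s$, $h=sR$, $p=(0,h)$ and $D_\rho=B_\rho(p)\cap\mathbb H$. Let $E_t=\{u>t\}\cap\mathbb H$ and define $\rho(t)\in[0,R]$ by $|D_{\rho(t)}|=|E_t|$. Let $P(t)$ and $l(t)$ be the lengths of the parts of $\partial^*E_t$ which lie in $\mathbb H$ and on the axis. The support function of $D_\rho-p$ is at most $\rho$ in every direction, and at most $h$ in the direction $(0,-1)$. Hence
$$\rho(t)P(t)+h\,l(t)\ge2|E_t|\quad\text{for a.e. }t>0.\tag{3.8}$$
We integrate the inequality $|\nabla u|^2\ge4A\rho(u)|\nabla u|-4A^2\rho(u)^2$ over $E_0$. The coarea formula for $u\mathbf 1_{\mathbb H}$, (3.8) and $\int|E_t|\,dt=1/2$ give
$$\tfrac12J_0(u)+4AhL(u)\ge4A-4A^2\int_{E_0}\rho(u)^2.$$
By the definition of $\rho$, for $r\in[0,R]$ we have
$$|E_0\cap\{\rho(u)>r\}|\le(|E_0|-|D_r|)_+\le|D_R\setminus D_r|.$$
So the last integral is at most $\int_{D_R}|y-p|^2dy$. Each of these steps is an equality for $U_s$, which proves (3.6).

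Assume that $s<1$ and that equality holds in (3.6). Then $|E_0|=1/2$, so $\rho(t)>h$ for small $t$. For almost all these $t$, equality in (3.8) shows that $E_t$ is a translate of $D_{\rho(t)}$ whose flat side lies on the axis. Letting $t\to0$, we find that $\Omega_u=\Omega_{U_s}$ after a translation. Then $(u+U_s)/2\in\mathcal C$, and $u=U_s$ by strict convexity.

Since $L(U_s)=\frac43A_sR_s^3(1-s^2)^{3/2}$, equation (3.5) means that $k_s=2\beta L(U_s)$. For this $s$,
$$F_\beta(u)=J_0(u)+k_sL(u)-\beta L(U_s)^2+\beta\big(L(u)-L(U_s)\big)^2.$$
This identifies the minimizers. Finally, (3.6) with $u=U_1$ gives (3.7). □

**Lemma 3.6.** *Let $\beta\in[0,\infty]$ and $u_n\in\mathcal C$. Assume that $u_n\rightharpoonup u$, $|\Omega_u|\ge1/2$ and $\limsup J_0(u_n)+\beta L(u)^2\le\mu(\beta)$. Then $u_n\to u$ in $H^1$, and $u$ minimizes $F_\beta$ in $\mathcal C$.*

*Proof.* Let $a=|\Omega_u|$, $V=\int u$ and $\mu=\mu(\beta)$. Assume that $a<1$. Lemma 3.3 and (2.2) give
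$$F_\beta(u)+8\pi\frac{(1-V)^2}{(1-a)^2}\le\mu.$$
By (2.3), $F_\beta(u)=V^2a^{-2}\big(aF_\beta(\tilde u)+(1-a)J_0(\tilde u)\big)$. As $8\pi\ge\mu/2$, we obtain
$$\frac{(1+a)V^2}{2a^2}+\frac{(1-V)^2}{2(1-a)^2}\le1.$$
By the Cauchy–Schwarz inequality,
$$1\le\frac{2a^2}{1+a}+2(1-a)^2=1-\frac{(1-a)(2a^2+2a-1)}{1+a},$$
which is false for $1/2\le a<1$.

So $a=1$. In Lemma 3.3 we then have $w_n\to0$ in $L^1\cap L^2$, by (2.1). Thus $u\in\mathcal C$, and $\limsup J_0(u_n)\le\mu-\beta L(u)^2\le J_0(u)$. Both claims follow. □

## 4. Existence and continuity in the whole plane

**4.1. Varying the area.** By Lemma 2.1 (i)–(ii), $m$ is continuous on $(0,\infty)^2$. For given $(\alpha,c)$, we set $E(v)=J(v)-2\int v$ and
$$\tau(a)=-\inf\{E(v):v\in X^+,\ |\Omega_v|\le a\}.$$
For $a>0$, a minimizer is called *$a$-optimal*. By (2.3), $\tau(a)=a^2/m(\alpha\sqrt a,c)$. Hence $\tau$ is continuous on $[0,\infty)$ and $\tau(a)\ge a^2/(16\pi)$. If $u$ solves $(\mathcal P_{\alpha,c})$, then $u/m$ is $1$-optimal.

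Lemma 2.1 (iii) shows that $E(u+v(\cdot-t,\cdot))\to E(u)+E(v)$ as $t\to\infty$. Therefore
$$\tau(a+b)\ge\tau(a)+\tau(b)\ge\tau(a)+b^2/(16\pi).\tag{4.1}$$
In particular, an $a$-optimal function $u$ satisfies $|\Omega_u|=a$.

We write $f_v=1-\gamma K_v$. If $u$ is $a$-optimal, $w\in X$ and $|w|\le Cu$, then $u\pm\varepsilon w$ are competitors for small $\varepsilon$. Thus
$$\int\nabla u\cdot\nabla w=\int f_uw,\qquad E(u-w)=E(u)+J(w).\tag{4.2}$$

**4.2. Compactness of the support.** Let $u$ be $a$-optimal. The function $\mathbf 1_{\Omega_u}$ is not constant in $\mathbb H$. So there is a smooth symmetric vector field $Y$, compactly supported in $\{z\ne0\}$, with $\int_{\Omega_u}\operatorname{div}Y=1$. For $v\in X^+$ and small $t$, let $v^t=v\circ(\mathrm{Id}+tY)^{-1}$. Then
$$|\Omega_{v^t}|=|\Omega_v|+t\int_{\Omega_v}\operatorname{div}Y+O(t^2),\qquad E(v^t)=E(v)-t\Lambda(v)+O(t^2),\tag{4.3}$$
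where
$$\Lambda(v)=\int\Big(2\nabla v\cdot DY\nabla v-|\nabla v|^2\operatorname{div}Y+2v\operatorname{div}(f_vY)\Big).$$
Indeed, the increment of $E-J_0$ is $-2\int f_v(v^t-v)+\gamma Q_\alpha(v^t-v)$. The function $f_v$ is smooth near $\operatorname{supp}Y$, and $|M_{v^t-v}|\le C|t|\kappa e^{-\delta\kappa}$ for some $\delta>0$.

The remainders in (4.3) are uniform when $\|v\|_{H^1}$ and $|\Omega_v|$ are bounded and $(\alpha,c)$ stays in a compact set. Under the same conditions, $\Lambda$ is Lipschitz in $v\in H^1$ and continuous in $(\alpha,c)$, by Lemma 2.1 (iii).

The number $\Lambda(u)$ is the multiplier of the area constraint. For local problems, its positivity is proved in [2, 3]. As in these papers, we first show that a zero multiplier makes $\Delta u$ a function. The conclusion needs another argument, since $f_u$ has no sign.

**Lemma 4.1.** *$\Lambda(u)>0$.*

*Proof.* Assume that $\Lambda(u)\le0$, and write $f=f_u$. Let $w\in X^+$ with $|\Omega_w|=\|\nabla w\|_2=\varepsilon$ small. By (4.3), $(u+w)^{-2\varepsilon}$ is a competitor, and $E(u)\le E(u+w)+C\varepsilon^2$. We expand $E(u+w)$ and use $J(w)\le C\varepsilon^2$. By homogeneity in $w$,
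$$\int(fw-\nabla u\cdot\nabla w)\le C|\Omega_w|\,\|\nabla w\|_2$$
for every $w\in X^+$ with $|\Omega_w|$ small. If $w$ is the sum of a mollifier of radius $r$ and of its reflection, the right-hand side is bounded independently of $r$. Hence $\Delta u\le C-f$ in the sense of distributions.

Next we take $w=\varphi\min(u/t,1)$ in (4.2), where $\varphi\ge0$ is an even test function. Letting $t\to0$, we find $\Delta u\ge-f\mathbf 1_{\Omega_u}$. Thus $u\in H^2_{loc}$, and $\Delta u=0$ a.e. on $\{u=0\}$. Since $f\in L^2(\Omega_u)$, we have $\Delta u\in L^1\cap L^2$. Also $\int\Delta u=0$, because $\nabla u\in L^1$.

Now let $w_t=\min(u,t)$, $j_t=J_0(w_t)>0$ and $\varepsilon_t=|\{0<u\le t\}|$. For small $t$, Sobolev's inequality gives
$$t\sqrt{a/2}\le\|w_t\|_2\le\|\nabla w_t\|_1\le(\varepsilon_tj_t)^{1/2}.$$
Therefore, as $t\to0$,
$$j_t=\int(t-w_t)\Delta u\le t\,\varepsilon_t^{1/2}\|\Delta u\|_{L^2(\{0<u\le t\})}\le o(1)\,\varepsilon_t\,j_t^{1/2},$$
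that is, $j_t=o(\varepsilon_t^2)$. On the other hand, $|\Omega_{u-w_t}|=a-\varepsilon_t$, so (4.1) and (4.2) give
$$\varepsilon_t^2/(16\pi)\le E(u-w_t)-E(u)=J(w_t)\le Cj_t.$$
This is a contradiction. □

**Lemma 4.2.** *Every $a$-optimal function has compact support. Moreover, let $(\alpha_n,c_n)\to(\alpha,c)$ in $(0,\infty)^2$, and let $u_n$ and $u$ be $a$-optimal for these parameters. If $u_n\to u$ in $H^1$, then $\operatorname{supp}u_n\to\operatorname{supp}u$ for the Hausdorff distance.*

*Proof.* Let $u_n,u$ be as in the second statement, and let $r>0$. We claim that there are $\eta>0$ and $n_0$ such that, for $n\ge n_0$ and every set $F$ as in Section 3.1,
$$|\Omega_{u_n}\setminus F|\le\eta\quad\Longrightarrow\quad\operatorname{supp}u_n\subset\{d\le r\}.\tag{4.4}$$
Let $\zeta=\sin\theta_{s,t}$, $w=\zeta u_n$, $v=u_n-w$ and $\varepsilon=a_{u_n}(t)\le\eta$. We use the field $Y$ chosen for $u$. For $n$ large and $\eta$ small, $|\Omega_v\triangle\Omega_u|$ is small. Since $|\Omega_v|\le a-\varepsilon$, (4.3) shows that $v^{\varepsilon/2}$ is a competitor for $u_n$.

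If $J_0(w)$ is smaller than a fixed constant, (4.2), (4.3) and the continuity of $\Lambda$ give $\Lambda(u)\varepsilon/4\le J^{\alpha_n,c_n}(w)$. By Lemma 4.1,
$$a_{u_n}(t)\le CJ_0(w).$$
This bound is trivial when $J_0(w)$ is larger than that constant.

We now test (4.2) with $\zeta^2u_n$. This gives $J_0(w)=\int u_n^2|\nabla\zeta|^2+\int f_{u_n}\zeta w$. By (2.1) and Young's inequality,
$$J_0(w)\le\frac{\pi^2b_{u_n}(s)}{2(t-s)^2}+a_{u_n}(s)\int_{\Omega_{u_n}\setminus F}f_{u_n}^2.$$
By Lemma 2.1 (iii), the last integral tends to $0$ with $\eta$, uniformly in $n$. So (3.2) holds for small $\eta$, and (4.4) follows.

Taking $u_n=u$ and a large disc for $F$, we see that $\operatorname{supp}u$ is compact. Taking $F=\operatorname{supp}u$, we see that $\operatorname{supp}u_n$ lies within distance $r$ of $\operatorname{supp}u$ for large $n$. Conversely, cover $\operatorname{supp}u$ by finitely many discs of radius $r$ centred on it. By $L^2$ convergence, each of them meets $\operatorname{supp}u_n$ for large $n$. □

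**4.3. Wave interference.** Assume that a minimizing sequence for $\tau(b)$ has a weak limit $v\ne0$, and let $a'=|\Omega_v|$. Lemma 3.3 and the continuity of $\tau$ give $-\tau(b)\ge E(v)-\tau(b-a')$. Comparing with (4.1), we find that
$$v\text{ is }a'\text{-optimal},\qquad\tau(b)=\tau(a')+\tau(b-a').\tag{4.5}$$

**Proposition 4.3.** *If an $a$-optimal function $u$ exists, then $\tau(a+b)>\tau(a)+\tau(b)$ for all $b>0$.*

*Proof. Case 1: $\tau(b)=b^2/(16\pi)$.* We place a deep disc in the wake of $u$. Let $p=\frac14(\rho^2-x^2-z^2)_+$ with $\pi\rho^2=b/2$, and let $v(x,z)=p(x-t,|z|-h)$. For large $h$, the supports of $u$ and $v$ are disjoint by Lemma 4.2, and
$$E(u+v)=-\tau(a)-\tau(b)+\gamma\big(2Q_\alpha(u,v)+Q_\alpha(v)\big).$$
We have $M_v(\xi)=\kappa P(\xi)e^{-i\xi t-\kappa h}$, where $P(\xi)=\int p\,e^{-i\xi x-\kappa z}$ is entire, $P(0)>0$, and $|P|\le Ce^{\kappa\rho}$ on $\mathbb R$. Hence $Q_\alpha(v)=O(e^{-2\alpha h})$.

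By Lemma 2.1 (iv), $M_u\overline P$ vanishes at $\xi=\alpha$ to a finite order $k\ge0$. For fixed $t$ and $h\to\infty$, Watson's lemma in the variable $\kappa$ gives
$$Q_\alpha(u,v)=2\operatorname{Re}\int_\alpha^\infty\frac{\kappa M_u\overline P\,e^{i\xi t-\kappa h}}{\sqrt{\xi^2-\alpha^2}}\,d\xi=\frac{e^{-\alpha h}}{h^{k+1/2}}\Big(\operatorname{Re}(\sigma e^{i\alpha t})+o(1)\Big),$$
with $\sigma\ne0$ independent of $t$. We choose $t$ such that $\operatorname{Re}(\sigma e^{i\alpha t})<0$, and then $h$ large.

*Case 2: $\tau(b)>b^2/(16\pi)$.* Let $(v_n)$ be a minimizing sequence for $\tau(b)$. It is bounded in $H^1$ and $\liminf\int v_n>0$. For large $n$ we have $J_0(\tilde v_n)<16\pi$, since otherwise $E(v_n)\ge-b^2/(16\pi)$. By Lemma 3.4, we may assume that $v_n\rightharpoonup v\ne0$. Then (4.5) holds, and $v$ has compact support. By (4.1), it is enough to prove that $\tau(a+a')>\tau(a)+\tau(a')$.

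For large $|t|$,
$$E(u+v(\cdot-t,\cdot))=-\tau(a)-\tau(a')+2\gamma I(t),\qquad I(t)=\int M_u\overline{M_v}\,e^{i\xi t}d\nu_\alpha.$$
The bounded real function $I$ has no spectrum in $(-\alpha,\alpha)$. Such functions are known to oscillate [13], and here is a direct proof of what we need.

Assume that $I(t)\ge0$ for large $|t|$. Let $\phi\ge0$ be a Schwartz function with compact spectrum and $\phi(0)=1$. For every integer $k\ge0$ and small $\varepsilon$, we have $\int I(t)t^{2k}\phi(\varepsilon t)\,dt=0$. By Fatou's lemma, $t^{2k}I\in L^1$ for all $k$. The density of $M_u\overline{M_v}\,d\nu_\alpha$ is therefore smooth, and it vanishes on $(-\alpha,\alpha)$. So the real analytic function $M_u\overline{M_v}$ vanishes to infinite order at $\alpha$. This contradicts Lemma 2.1 (iv). Hence $I(t)<0$ for some arbitrarily large $|t|$. □

**Corollary 4.4.** *If a minimizing sequence $(u_n)$ for $(\mathcal P_{\alpha,c})$ converges weakly to $u\ne0$, then it converges in $H^1$ and $u$ is a solution.*

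*Proof.* The sequence $(u_n/m)$ is minimizing for $\tau(1)$. By (4.5) and Proposition 4.3, $|\Omega_u|=1$. Lemma 3.3 and (2.1) give $u_n\to u$ in $L^1\cap L^2$. So $u\in\mathcal C$, and $Q_\alpha(u_n)\to Q_\alpha(u)$ by Lemma 2.1 (i). Hence $\lim J_0(u_n)=m-J_{wave}(u)\le J_0(u)$, and the claim follows. □

**4.4. The main result.**

**Theorem 4.5.** *There is a continuous function $c_*:(0,\infty)\to[0,\infty)$ such that the following holds for all $\alpha,c>0$.*

(i) *Problem $(\mathcal P_{\alpha,c})$ has a solution if and only if $c\ge c_*(\alpha)$, and $m(\alpha,c)<16\pi$ if and only if $c>c_*(\alpha)$. Every solution $u$ has compact support and satisfies $|\Omega_u|=1$ and $J_0(u)<16\pi$.*

(ii) *If $c<c_*(\alpha)$, every minimizing sequence sinks: $\int_{|z|<h}u_n\to0$ for all $h>0$.*

(iii) *Let $(\alpha_n,c_n)\to(\alpha,c)$ and let $u_n$ solve $(\mathcal P_{\alpha_n,c_n})$. Up to a subsequence and to translations, $u_n$ converges in $H^1(\mathbb R^2)$ to a solution $u$ of $(\mathcal P_{\alpha,c})$. Moreover $|\Omega_{u_n}\triangle\Omega_u|\to0$, and $\operatorname{supp}u_n\to\operatorname{supp}u$ for the Hausdorff distance.*

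*Proof.* A solution $u$ satisfies $|\Omega_u|=1$ by (4.1), and it has compact support by Lemma 4.2. Hence $Q_\alpha(u)>0$ and $J_0(u)<m\le16\pi$.

In (iii), $(u_n)$ is a minimizing sequence for $(\mathcal P_{\alpha,c})$, by Lemma 2.1 (i)–(ii) and the continuity of $m$. Since $J_0(u_n)<16\pi$, Lemma 3.4 provides a nonzero weak limit, even when $m(\alpha,c)=16\pi$. Corollary 4.4 and Lemma 4.2 then prove (iii).

We set $c_*(\alpha)=\inf\{c>0:m(\alpha,c)<16\pi\}$. This is finite, because $J(U_0)\to8\pi$ as $c\to\infty$. The function $m$ is continuous and nonincreasing in $c$, so $m<16\pi$ exactly when $c>c_*$.

If $c>c_*$, Lemma 3.4 and Corollary 4.4 give a solution. If $c=c_*>0$, we apply (iii) with $c_n\downarrow c$. If a solution $u$ existed for some $c<c_*$, then $Q_\alpha(u)>0$ would give $J^{\alpha,c_*}(u)<16\pi$, which is impossible. This proves (i). If (ii) failed, (3.3) would provide a nonzero weak limit after translations, and Corollary 4.4 would provide a solution.

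Finally, the set $\{c>c_*(\alpha)\}$ is open because $m$ is continuous, and the set $\{c\ge c_*(\alpha)\}$ is closed in $(0,\infty)^2$ by (iii). So $c_*$ is both upper and lower semicontinuous. □

## 5. Large speeds

**5.1. Expansion of the wave resistance.** Let $\alpha\le1/2$ and $\ell=\log(1/\alpha)$. In the variable $\kappa$,
$$Q_\alpha(u)=\int_\alpha^\infty\big|M_u(\sqrt{\alpha\kappa},\kappa)\big|^2\frac{d\kappa}{\sqrt{\kappa(\kappa-\alpha)}}.$$
For $T\ge1$, let $Q_\alpha^T(u)$ be the part of this integral where $\kappa\le T$. If $\alpha_n\to0$ and $u_n\to u$ in $L^1$, then $\kappa^{-1}M_{u_n}(\sqrt{\alpha_n\kappa},\kappa)\to\kappa^{-1}M_u(0,\kappa)$ uniformly on $(0,T]$. Hence
$$Q_{\alpha_n}^T(u_n)\to q_T(u):=\int_0^TM_u(0,\kappa)^2\,\frac{d\kappa}\kappa.\tag{5.1}$$
We also write $L_\rho(u)=\int_{-\rho}^\rho u(x,0)\,dx$.

**Lemma 5.1.** (i) *For all $s\in[0,1]$, $Q_\alpha(U_s)\le Q_\alpha^T(U_s)+\ell L(U_s)^2+C/T$, with $C$ absolute.*

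(ii) *For $T,\rho\ge1$ there is $C=C(T,\rho)$ such that, for small $\alpha$ and all $u\in\mathcal C$ with $J_0(u)\le16\pi$,*
$$Q_\alpha(u)\ge Q_\alpha^T(u)+\ell\,\big(L_\rho(u)-C/\ell\big)_+^2.$$

*Proof.* (i) The functions $U_s$ are uniformly Lipschitz, with uniformly bounded supports. On $[T,T/\alpha]$ we use $|M_{U_s}|\le L(U_s)+C/\kappa$ and $(1-\alpha/\kappa)^{-1/2}\le1+\alpha/\kappa$. On $[T/\alpha,\infty)$ we use $|M_{U_s}|\le C/|\xi|=C(\alpha\kappa)^{-1/2}$.

(ii) By the Cauchy–Schwarz inequality, $Q_\alpha-Q_\alpha^T\ge I_+^2/\ell$, where
$$I=\int_T^{T/\alpha}\operatorname{Re}M_u(\sqrt{\alpha\kappa},\kappa)\frac{d\kappa}\kappa=-\int_{\mathbb H}u_z\int_T^{T/\alpha}(1-e^{-\kappa z})\cos(\sqrt{\alpha\kappa}\,x)\frac{d\kappa}\kappa.$$
The integrals $\int_{y_1}^{y_2}(\cos y-\mathbf 1_{y\le1})\,dy/y$ are bounded for $0<y_1<y_2$, and $1-e^{-\kappa z}$ is monotone in $\kappa$. By the second mean value theorem, replacing the cosine by the indicator of $\{\sqrt{\alpha\kappa}|x|\le1\}$ changes $I$ by at most $C\|u_z\|_1$. We then integrate back by parts in $z$ and use $u\ge0$:
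$$I\ge\int_T^{1/(\alpha\rho^2)}\Big(\kappa\int_{\mathbb H\cap\{|x|<\rho\}}u\,e^{-\kappa z}\Big)\frac{d\kappa}\kappa-C.$$
The term in brackets is at least $L_\rho(u)-\|u_z\|_2\sqrt{\rho/\kappa}$. Since $L_\rho(u)$ is bounded, $I\ge\ell L_\rho(u)-C$. □

**5.2. The limit hulls.**

**Theorem 5.2.** *Let $\alpha_n\to0$ and let $u_n$ solve $(\mathcal P_{\alpha_n,c_n})$. Assume that*
$$\beta_n:=\frac{8\alpha_n^2\log(1/\alpha_n)}{\pi c_n}\to\beta\in[0,\infty].$$
*Up to translations, $u_n\to U_{s(\beta)}$ in $H^1$, where $s(\beta)$ is given by (3.5). If $\beta=0$, then $J_{wave}(u_n)\sim\frac{64}{9\pi}\beta_n$.*

*Proof.* It is enough to argue along a subsequence. We have $\beta_n=\gamma_n\ell_n$, and $\limsup J(u_n)\le\mu(\beta)$. For $\beta=\infty$ this is the bound $m\le16\pi$. For $\beta<\infty$ it follows from Lemma 5.1 (i), since $\gamma_n\to0$.

By Lemma 3.4, we may assume that $u_n\rightharpoonup u$ with $|\Omega_u|\ge1/2$. Then $L_\rho(u_n)\to L_\rho(u)$ for every $\rho$, and Lemma 5.1 (ii) gives
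$$\liminf J_{wave}(u_n)/\beta_n\ge L(u)^2.\tag{5.2}$$
By Lemma 3.6, $u_n\to u$ in $H^1$ and $u$ minimizes $F_\beta$. If $\beta<\infty$, Proposition 3.5 identifies $u$.

If $\beta=\infty$, then by (2.2) $u$ is built on two discs centred at a distance $h\ge R_1$ from the axis. Assume that $h>R_1$. We apply Lemma 3.2 to $u_n$, with $F=\operatorname{supp}u$ and $r<h-R_1$. With (2.2), it gives $J_0(u_n)\ge16\pi$ for large $n$, contrary to Theorem 4.5. So $u$ is a translate of $U_1$.

If $\beta=0$, then $J_{wave}(u_n)\le J(U_0)-8\pi\le\beta_nL(U_0)^2+C\gamma_n$. We conclude with (5.2) and $L(U_0)^2=64/(9\pi)$. □

**Remark 5.3.** Passing to subsequences, we see that optimal hulls tend to $U_0$ as $\alpha_n\to0$ if and only if $\beta_n\to0$. The first two bounds in (2.5) also give $Q_\alpha(u)\le C\ell J_0(u)$. So in a box too, the hypothesis $\alpha/c\to0$ of [7, Lemma 4.4 and Theorem 4.5] can be weakened to $\alpha^2\log(1/\alpha)/c\to0$.

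**5.3. The critical drag coefficient.**

**Theorem 5.4.** *Let $\vartheta=\frac{11}{24}-\frac{64}{45\pi}$. As $\alpha\to0$,*
$$c_*(\alpha)\sim\frac{4\sqrt\vartheta}\pi\,\alpha^2\sqrt{\log(1/\alpha)},\qquad\frac{4\sqrt\vartheta}\pi\approx0.0955.$$

*Proof.* We first compute $q=\lim_{T\to\infty}q_T(U_1)$. Let $I_1,I_2$ be the modified Bessel functions. With $y=\kappa R_1$, we have $M_{U_1}(0,\kappa)=4\kappa e^{-y}I_2(y)/y^2$, so that
$$q=32\pi\int_0^\infty y^{-3}e^{-2y}I_2(y)^2\,dy.$$
The relations $I_1'=I_2+I_1/y$ and $I_2'=I_1-2I_2/y$ show that a primitive of the integrand is
$$-\frac{e^{-2y}}{90}\Big[\Big(64y+240+\frac{330}y+\frac{165}{y^2}\Big)I_1^2+\Big(128y+288+\frac{180}y\Big)I_1I_2+\Big(64y+48-\frac6y+\frac{15}{y^2}\Big)I_2^2\Big].$$
Its limits at $0$ and $\infty$ are $-11/24$ and $-64/(45\pi)$. Thus $q=32\pi\vartheta$. We set $\sigma_*=k_1^2/(4q)=4/\vartheta$.

We fix $\sigma>0$ and take $c=8\alpha^2\sqrt\ell/(\pi\sqrt\sigma)$. With $\beta=\gamma\ell$, we have $\gamma\beta=\sigma$, $\gamma\to0$ and $\beta\to\infty$. It is enough to show that, for small $\alpha$, we have $c>c_*$ if $\sigma<\sigma_*$ and $c<c_*$ if $\sigma>\sigma_*$.

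Let $\sigma<\sigma_*$ and $s=s(\beta)$, so that $s\to1$. By Lemma 5.1 (i) with $T$ arbitrarily large, (5.1) and (3.7),
$$J(U_s)\le\mu(\beta)+\gamma(q+o(1))\le16\pi-\frac1\beta\Big(\frac{k_1^2}4-\sigma q-o(1)\Big)<16\pi.$$
Hence $c>c_*(\alpha)$.

Now assume that solutions $u_n$ exist along a sequence $\alpha_n\to0$. By Theorem 5.2, we may assume that $u_n\to U_1$ in $H^1$. We apply Lemma 3.2 with $F=\operatorname{supp}U_1$ and $r=1$. It gives functions $v_n\le u_n$, supported in $\{|x|<2\}$, with $\int v_n\to1$. By (3.6) with $s=1$,
$$J_0(u_n)\ge J_0(\tilde v_n)\ge16\pi-k_1L(\tilde v_n)\ge16\pi-k'_nL_2(u_n),\qquad k'_n=\frac{k_1}{\int v_n}\to k_1.$$
We add the bound of Lemma 5.1 (ii) and minimize over the value of $L_2(u_n)$:
$$16\pi\ge J(u_n)\ge16\pi-\frac{(k'_n)^2}{4\beta_n}-\frac{Ck'_n}{\ell_n}+\gamma_nQ_{\alpha_n}^T(u_n).$$
We multiply by $\beta_n$ and recall that $\beta_n/\ell_n\to0$. By (5.1), $\sigma q_T(U_1)\le k_1^2/4$ for all $T$. Hence $\sigma\le\sigma_*$, and Theorem 4.5 concludes the proof. □

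## 6. Small speeds

**6.1. Waveless hulls of finite area.** Two classical observations are associated with Krein (see [11, 16, 17]). Some ships of infinite length make no waves, and waveless functions of variable sign are obtained by applying a heat operator. We combine these ideas on a cusp, in order to keep both the sign and a finite area.

We write $\langle x\rangle=(1+x^2)^{1/2}$, and
$$Sw(\eta)=\int_{\mathbb H}w\,e^{-i\eta x-\eta^2z},\qquad[g]=\max_{k\le8}\sup_\eta\langle\eta\rangle^4|g^{(k)}(\eta)|.$$
We fix a smooth, real, even function $\chi$, equal to $0$ for $|\eta|\le1/2$ and to $1$ for $|\eta|\ge1$.

**Lemma 6.1.** *Let $g\in C^8(\mathbb R;\mathbb C)$ satisfy $g(-\eta)=\overline{g(\eta)}$ and $[g]<\infty$. There is $w\in X^+$ such that $Sw=-g$ for $|\eta|\ge1$, $|\Omega_w|\le C$ and $\|\nabla w\|_2\le C[g]$, with $C$ absolute.*

*Proof.* We work in $\mathbb H$ and extend by reflection. Let $\Psi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $\Gamma=\{0<z<\langle x\rangle^{-2}\}$.

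Let $H$ be the real function with Fourier transform $g$. Then $\langle x\rangle^8H^{(j)}$ is bounded by $C[g]$, in $L^\infty$ for $j\le2$ and in $L^2$ for $j=3$. We set
$$\mathcal Rg=(\partial_z+\partial_x^2)\big(H(x)\Psi(z\langle x\rangle^2)\big).$$
Integration by parts gives $S\mathcal Rg=-g$. Each derivative of $\Psi(z\langle x\rangle^2)$ costs at most a factor $\langle x\rangle^2$, so
$$|\mathcal Rg|\le C_0[g]\langle x\rangle^{-6}\mathbf 1_\Gamma,\qquad\|\nabla\mathcal Rg\|_2\le C[g].\tag{6.1}$$

It remains to correct the sign. Let $v=\langle x\rangle^{-6}\Psi(z\langle x\rangle^2/2)$. We have $|\partial_x^jv|\le C_j\langle x\rangle^{-6-j}$ uniformly in $z$. Hence $|\partial_\eta^k\hat v(\eta,z)|\le C_{j,k}|\eta|^{-j}$ for all $j\ge k$ and $\eta\ne0$. For $\varepsilon\le1$, let $v_\varepsilon(x,z)=v(\varepsilon x,z)$ and
$$g_\varepsilon(\eta)=\chi(\eta)Sv_\varepsilon(\eta)=\chi(\eta)\int_0^2\varepsilon^{-1}\hat v(\eta/\varepsilon,z)e^{-\eta^2z}dz.$$
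Then $[g_\varepsilon]\to0$ as $\varepsilon\to0$, while $v_\varepsilon\ge\langle x\rangle^{-6}\mathbf 1_\Gamma$.

We fix $\varepsilon$ such that $C_0[g_\varepsilon]\le1/2$. The function $w_0=v_\varepsilon+\mathcal Rg_\varepsilon$ belongs to $X$. It satisfies $w_0\ge\frac12\langle x\rangle^{-6}\mathbf 1_\Gamma$, and $Sw_0=0$ for $|\eta|\ge1$. By (6.1), $w=\mathcal Rg+2C_0[g]w_0$ has the required properties. □

**6.2. Convergence to the half disc.**

**Theorem 6.2.** *There are absolute constants $\alpha_0,C$ such that the following holds for $\alpha\ge\alpha_0$.*

(i) *Some $v\in\mathcal C$ satisfies $Q_\alpha(v)=0$ and $J_0(v)\le8\pi+C\alpha^{-2}$. Moreover $c_*(\alpha)=0$.*

(ii) *For every $c>0$, each solution $u$ of $(\mathcal P_{\alpha,c})$ satisfies $J(u)\le8\pi+C\alpha^{-2}$, and $|\Omega_u\triangle B|\le C/\alpha$ for some disc $B$ of area $1$ centred on the axis.*

(iii) *If $\alpha_n\to\infty$ and $u_n$ solves $(\mathcal P_{\alpha_n,c_n})$, with arbitrary $c_n>0$, then $u_n\to U_0$ in $H^1$ up to translations.*

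*Proof.* (i) We cancel the waves of $U_0$ with two small cusps, at the bow and at the stern. Let $\alpha\ge1$, $R=R_0$ and $b=b(z)=\sqrt{R^2-z^2}$. For $0\le z\le R$,
$$\hat U_0(\xi,z)=4\pi\sum_\pm e^{\mp i\xi b}\big(-b\,\xi^{-2}\pm i\,\xi^{-3}\big).$$
We put $\xi=\alpha\eta$ and $z=Z/\alpha$. For $|\eta|\ge1$,
$$\int_{\mathbb H}U_0\,e^{-i\xi x-\xi^2z/\alpha}=\alpha^{-3}\sum_\pm e^{\mp i\xi R}g_\pm(\eta),\tag{6.2}$$
where
$$g_\pm(\eta)=4\pi\chi(\eta)\int_0^{\alpha R}\Big(-\frac b{\eta^2}\pm\frac i{\alpha\eta^3}\Big)e^{\pm i\eta\alpha(R-b)-\eta^2Z}\,dZ.$$
We have $0\le\alpha(R-b)\le Z$. So for $|\eta|\ge1/2$, the $k$-th derivative in $\eta$ of the exponential is bounded by $C_ke^{-\eta^2Z/2}$. Hence $[g_\pm]\le C$, uniformly in $\alpha$. Also $g_\pm(-\eta)=\overline{g_\pm(\eta)}$.

Let $w_\pm$ be given by Lemma 6.1, and let
$$w(x,z)=\alpha^{-1}\sum_\pm w_\pm\big(\alpha(x\mp R),\alpha z\big).$$
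By (6.2), $Q_\alpha(U_0+w)=0$. The quantities $|\Omega_w|$, $J_0(w)$ and $\|\nabla w\|_1$ are at most $C_1\alpha^{-2}$, with $C_1$ absolute. Since $U_0$ is Lipschitz, $J_0(U_0+w)\le8\pi+C\alpha^{-2}$.

We normalize $U_0+w$ with $a=1+C_1\alpha^{-2}$, noting that its integral is at least $1$. By (2.3), we obtain the required $v$ for the parameter $\alpha\sqrt a=\sqrt{\alpha^2+C_1}$, which takes all large values. Then $m<16\pi$ for all $c>0$, so $c_*=0$.

(ii) The bound on $J(u)$ follows from (i). We use the quantitative Saint-Venant inequality [1, Main Theorem, $q=1$]. For an open set $\omega\subset\mathbb R^2$ of finite area and $\varphi\in H_0^1(\omega)$ with $\|\varphi\|_1=1$, it reads
$$|\omega|^2J_0(\varphi)-8\pi\ge C^{-1}\inf_B\big(|\omega\triangle B|/|\omega|\big)^2,$$
where $B$ runs over the discs of area $|\omega|$.

We take the quasi-continuous representative of $u$ and an open set $\omega\supset\Omega_u$ with $|\omega|\le1+\alpha^{-2}$. Then $u\in H^1_0(\omega)$, and we obtain a disc $B$ of area $1$ with $|\Omega_u\triangle B|\le C/\alpha$. As $\Omega_u$ is symmetric, the reflection of $B$ satisfies the same bound. So the centre of $B$ is within $C/\alpha$ of the axis, and we may move it there.

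(iii) We have $J_0(u_n)\to8\pi$. Lemma 3.4 and Lemma 3.6 with $\beta=0$ apply to every subsequence. □

Theorems 4.5, 5.4 and 6.2 together give the following description, which agrees qualitatively with the simulations of [7, Section 6.3].

**Corollary 6.3.** *The function $c_*$ has a maximum $\bar c\in(0,\infty)$. For a constant drag coefficient $c\ge\bar c$, an optimal hull exists at every Froude number. For $0<c<\bar c$, the Froude numbers without an optimal hull form a nonempty open set, which is bounded away from $0$ and $\infty$.*

**Remark 6.4.** The question of [7, Remark 4.7], for constant $c$ and an arbitrary bounded symmetric open box $D$, also has a positive answer. Let $u\in\mathcal C\cap H_0^1(D)$, and let $\varphi_k\in C_c^\infty(D)$ be even and tend to $u$ in $H^1$. Let $T_\varepsilon$ be smooth and vanish on $(-\infty,\varepsilon]$, with $0\le T_\varepsilon'\le1$ and $T_\varepsilon'=1$ on $[2\varepsilon,\infty)$. Then $T_\varepsilon(\varphi_k)\to u$ in $H^1$ as $k\to\infty$ and then $\varepsilon\to0$. Moreover
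$$\limsup_k|\{\varphi_k>\varepsilon\}|\le|\{u\ge\varepsilon\}|<1,$$
since $\{0<u<\varepsilon\}$ has positive measure. Dividing by the integrals, we see that $\mathcal C\cap C_c^\infty(D)$ is dense in $\mathcal C\cap H_0^1(D)$.

For these smooth functions $|M_u(\xi)|\le C_k|\xi|^{-k}$ for all $k$, so $J_{wave}\to0$ as $\alpha\to\infty$. If $u_n$ is optimal in $D$ and $\alpha_n\to\infty$, it follows that $\limsup J(u_n)\le\min_{\mathcal C\cap H_0^1(D)}J_0$. By Rellich's theorem and Fatou's lemma, a subsequence converges weakly to a minimizer of $J_0$ in this set. The norms converge, so the convergence is strong in $H_0^1(D)$.

## References

[1] L. Brasco, G. De Philippis, and B. Velichkov. Faber–Krahn inequalities in sharp quantitative form. *Duke Math. J.*, 164:1777–1831, 2015.

[2] T. Briançon. Regularity of optimal shapes for the Dirichlet's energy with volume constraint. *ESAIM Control Optim. Calc. Var.*, 10:99–122, 2004.

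[3] T. Briançon and J. Lamboley. Regularity of the optimal shape for the first eigenvalue of the Laplacian with volume and inclusion constraints. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 26:1149–1163, 2009.

[4] D. Bucur. Minimization of the $k$-th eigenvalue of the Dirichlet Laplacian. *Arch. Ration. Mech. Anal.*, 206:1073–1083, 2012.

[5] D. Bucur and D. Mazzoleni. A surgery result for the spectrum of the Dirichlet Laplacian. *SIAM J. Math. Anal.*, 47:4451–4466, 2015.

[6] J. Dambrine and M. Pierre. Regularity of optimal ship forms based on Michell's wave resistance. *Appl. Math. Optim.*, 2018.

[7] J. Dambrine and M. Pierre. Continuity with respect to the speed for optimal ship forms based on Michell's formula. HAL, hal-02871885.

[8] J. Dambrine, M. Pierre, and G. Rousseaux. A theoretical and numerical determination of optimal ship forms based on Michell's wave resistance. *ESAIM Control Optim. Calc. Var.*, 22:88–111, 2016.

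[9] I. Fonseca and S. Müller. A uniqueness proof for the Wulff theorem. *Proc. Roy. Soc. Edinburgh Sect. A*, 119:125–136, 1991.

[10] X. Jia, Z. Lu, C. Xia, and X. Zhang. Rigidity and quantitative stability for partially overdetermined problems and capillary CMC hypersurfaces. arXiv:2311.18585.

[11] A. A. Kostyukov. *Theory of ship waves and wave resistance*. Effective Communications Inc., Iowa City, 1968.

[12] P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, parts 1 and 2. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 1:109–145 and 223–283, 1984.

[13] B. F. Logan. *Properties of high-pass signals*. PhD thesis, Columbia University, 1965.

[14] Z. Lu, C. Xia, and X. Zhang. Capillary Schwarz symmetrization in the half-space. arXiv:2304.01726.

[15] J. H. Michell. The wave resistance of a ship. *Phil. Mag.*, 45:106–123, 1898.

[16] V. G. Sizov. The seminar on ship hydrodynamics, organized by Professor M. G. Krein. In *Oper. Theory Adv. Appl.*, volume 117, pages 9–20. Birkhäuser, Basel, 2000.

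[17] J. V. Wehausen. The wave resistance of ships. *Adv. Appl. Mech.*, 13:93–245, 1973.
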